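# Posterior Consistency in GP-GEV Binary Regression: A Short Proof for Up to Two Covariates and a Counterexample for Three or More

Claude

*Autonomous unpublished manuscript*

## Summary

Binary responses are often related to covariates through a latent Gaussian process and a link function. Li, Wang, Lin, and Dey (2016) combined a squared exponential process, inverse-gamma hyperpriors, and a generalized extreme value link. They stated that the posterior is consistent at every continuous response function bounded away from zero and one, for every bounded random or fixed design in any dimension. We give a short proof of this statement, with no added assumption, for one or two covariates. For three or more covariates we show that the statement is false, so it cannot be proved in its published generality. Two corrected versions are proved in every dimension. The first keeps all bounded designs and imposes a tail condition on the length-scales. The second keeps the original prior and assumes a bounded random design with a Lebesgue density. The method is to count the level sets of the latent process on the design points.

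**Keywords:** Gaussian process; Generalized extreme value link; Inconsistency; Level sets; Posterior consistency; Sauer's lemma

## 1. Introduction

A binary regression model describes how the probability $p(x)$ of a positive response depends on a vector $x$ of $k$ covariates. In the GP-GEV model of Li et al. (2016), $p(x)=H_\xi(w(x))$, where $w$ is a Gaussian process (GP) and $H_\xi$ is the inverse of a generalized extreme value (GEV) link. Their Theorem 1 asserts that the posterior concentrates almost surely on every $L_1$ neighborhood of the true response function.

Two features of the prior make this delicate. First, $p$ can be very steep, because the variance of $w$ has a polynomial tail and the tail of $\xi$ is unrestricted. Second, $w$ can oscillate quickly. Length-scales that give $w$ about $n$ degrees of freedom have prior probability of order $\exp(-cn^{2/k})$, which is exponentially small in the sample size $n$ only when $k\le2$.

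Earlier work falls into three groups. The first follows Schwartz (1965) and Barron et al. (1999) in constructing sieves and tests. The closest result is that of Ghosal and Roy (2006), who treat a known Lipschitz link. They construct the derivative processes of $w$, bound their suprema, invoke the metric entropy of smoothness classes, and apply general consistency theorems. Their tail conditions exclude an inverse-gamma variance; see their Remark 1. In a related regression model, Jiang et al. (2026, Lemma B.14) show that heavy-tailed inverse length-scales can obstruct the usual sieves.

A second group obtains contraction rates. Van der Vaart and van Zanten (2009) place a gamma prior on the $k$th power of the inverse length-scale. Their variance is fixed and their link is logit or probit.

A third group studies overfitting directly for priors on step functions (Diaconis and Freedman, 1993; Coram and Lalley, 2006). These authors separate models of small and large complexity relative to $n$, and they observe that a very rough response function imitates a constant one. We borrow both ideas for $k\ge3$.

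Our argument starts from the monotonicity of the link: every level set of $p$ is a level set of the standardized latent process, whatever the variance and the shape parameter. It therefore suffices to count level sets on the design points. One finite-dimensional lemma replaces the derivative processes, maximal inequalities, and entropy bounds, and both kinds of design are handled together. The outside tools are Hoeffding's inequality, Sauer's lemma, Poincaré's inequality on a box, and the support of a Gaussian measure. This proves the published theorem in full for $k\le2$. For $k\ge3$ we give a counterexample and two corrected statements.

The Web Appendix containing the original proof was not available to us. Our comparison of methods is therefore with Ghosal and Roy (2006). Remark 1 of Li et al. indicates that their proof also verifies Kullback–Leibler and testing conditions.

Section 2 gives the model and the results, and Section 3 discusses them. The short proof is in Appendix A. Appendices B and C treat the original prior in higher dimensions.

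## 2. GP-GEV Model and Its Consistency

Section 2.1 fixes the notation, and Section 2.2 states the three theorems.

### 2.1 Model and Priors

Let $Z$ be the centered GP on $\mathbb R^k$ with covariance $e^{-|u-u'|^2}$ and smooth paths. Put $A_d=\beta_d^{-1/2}$ and $A=\mathrm{diag}(A_1,\dots,A_k)$. The model of Li et al. is

$$y_i\mid x_i,p\ \overset{\rm ind}{\sim}\ \mathrm{Bin}(1,p(x_i)),\qquad p(x)=H_\xi\big(\sqrt\alpha\,Z(Ax)\big),$$

where $H_\xi(w)=1-\exp\{-(1-\xi w)_+^{-1/\xi}\}$ and $H_0(w)=1-\exp(-e^w)$. The parameter $\theta=(\alpha,\xi,A)$ is independent of $Z$, and $\Pi$ denotes the prior. Under the *original prior*, $\alpha,\beta_1,\dots,\beta_k,\xi$ are independent, $\xi$ has a continuous density, and the others are inverse-gamma with arbitrary parameters.

The function $H_\xi(w)$ is jointly continuous and is nondecreasing in $w$ from 0 to 1, with $H_\xi(0)=1-e^{-1}$. Its inverse on $(0,1)$ has the positive, jointly continuous derivative $\{-\log(1-t)\}^{-\xi-1}/(1-t)$.

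As in Li et al., we assume throughout that the true response function $p_0$ is continuous on $\mathbb R^k$ and bounded away from zero and one, and that the covariates lie in a bounded set. Rescaling preserves all our hypotheses, so we take this set inside $[-1,1]^k$. The covariates are either sampled independently from a distribution $Q$ or fixed. We write $Q_n$ for their empirical distribution, $\mathcal D_n$ for the data, and $P_0$ for the true law.

### 2.2 Posterior Consistency

Let $U_\varepsilon=\{p:\int|p-p_0|\,dQ<\varepsilon\}$, and define $U_{\varepsilon,n}$ likewise with $Q_n$. The published theorem claims that, for every $\varepsilon>0$ and $P_0$-almost surely,

$$\Pi(U_\varepsilon\mid\mathcal D_n)\to1\quad\text{(random design)},\tag{1}$$

$$\Pi(U_{\varepsilon,n}\mid\mathcal D_n)\to1\quad\text{(fixed design)}.\tag{2}$$

We measure the degrees of freedom of the latent function by $N(A)=\prod_{d=1}^k(1+A_d)$. The following theorems are proved in Appendices A, B, and C, respectively.

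**Theorem 1**—*Under the original prior with $k\le2$, (1) holds for every $Q$ and (2) holds for every fixed design. The same is true for every $k$ under any proper prior on $\theta$ such that*

$$\limsup_{n\to\infty}\ n^{-1}\log\Pi\{N(A)>\delta n\}<0\quad\text{for every }\delta>0.\tag{3}$$

**Remark 1**—If $N(A)>\delta n$, then $\max_dA_d>(\delta n)^{1/k}-1$. Under the original prior each $A_d^2$ is gamma, so for some $c>0$ and all large $n$,

$$\Pi\{N(A)>\delta n\}\le\exp(-cn^{2/k}).\tag{4}$$

Thus the first assertion of Theorem 1 is a case of the second. Condition (3) also holds, for any $k$, when each $A_d^k$ is gamma. It places no restriction on $\alpha$ or $\xi$.

**Theorem 2**—*Under the original prior, (1) holds for every $k$ if $Q$ has a Lebesgue density.*

**Theorem 3**—*Let $k\ge3$ and take any choice of the original prior. There are a distribution $Q$ on $[-1,1]^k$, a continuous $p_0:\mathbb R^k\to[0.6,0.7]$, and sample sizes $n_j\to\infty$ such that $\Pi(U_{0.005}\mid\mathcal D_{n_j})\to0$ almost surely. For the same $p_0$ there is a fixed design with $\Pi(U_{0.004,n_j}\mid\mathcal D_{n_j})\to0$ almost surely.*

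**Remark 2**—The design in Theorem 3 mixes a uniform distribution on a cube with a sequence of fine grids. Fitting the grids forces very short length-scales. The posterior draws then behave like noise on the cube, where the observations are too far apart to distinguish noise from a constant.

## 3. Conclusion and Discussion

With the original prior, the consistency theorem of Li et al. holds for all bounded designs exactly when $k\le2$. The heavy tails of the variance and the shape parameter are harmless, since changing these parameters only relabels the level sets. The failure for $k\ge3$ comes from the length-scales, and it disappears if the inverse-gamma prior is placed on $\beta_d^{k/2}$ instead of $\beta_d$. Theorem 2 supports the original prior for covariates with a density. We do not characterize all designs for which that prior is consistent when $k\ge3$.

## Appendix A. Proof of Theorem 1

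Let $\mathbb P$ be the joint law of the parameters and the data when $p$ is drawn from the prior. A sequence is *exponentially small* if it is at most $e^{-cn}$ for some $c>0$ and all large $n$. Hoeffding's (1963) inequality says that an average of $n$ independent variables, each with range of length at most one, exceeds its mean by $\rho$ with probability at most $e^{-2n\rho^2}$.

### A.1 Exponentially Small Events

The first lemma is the classical argument of Schwartz (1965) and Barron et al. (1999).

**Lemma 1**—*If $\mathbb P(E_n)$ is exponentially small, then $\Pi(E_n\mid\mathcal D_n)\to0$ almost surely under $P_0$. The events $E_n$ may involve both the parameters and $\mathcal D_n$.*

*Proof.* On any cube, $Z$ gives positive probability to every uniform ball centered in its reproducing kernel Hilbert space (Ghosal and Roy, 2006, Theorem 4). This space is dense in the continuous functions. Indeed, a signed measure $\nu$ annihilating it satisfies $\int|\hat\nu(\omega)|^2e^{-|\omega|^2/4}d\omega=0$, so $\nu=0$.

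Take $(\alpha_0,\xi_0,A_0)$ in the support of $\theta$. With these parameters, $p_0$ corresponds to the continuous path $u\mapsto\alpha_0^{-1/2}H_{\xi_0}^{-1}(p_0(A_0^{-1}u))$. Since $p$ depends continuously on $(\theta,Z)$, every uniform ball about $p_0$ on $[-1,1]^k$ has positive prior mass.

Let $\Lambda_n$ be the likelihood ratio of $p$ to $p_0$, so that

$$\Pi(E_n\mid\mathcal D_n)=\int 1_{E_n}\Lambda_n\,d\Pi\Big/\int\Lambda_n\,d\Pi.\tag{5}$$

The numerator has $P_0$-mean $\mathbb P(E_n)\le e^{-cn}$. By Markov's inequality and Borel–Cantelli, it is eventually at most $e^{-cn/2}$. On a small fixed uniform ball about $p_0$, we have $\Lambda_n\ge e^{-cn/4}$ for all data. The ratio therefore tends to zero. ∎

### A.2 A Rare Labeling

The key fact is that every sufficiently crowded set of points has a labeling that $Z$ almost never produces. The dimension count below is in the spirit of Landau (1967) and Nitzan and Olevskii (2012). The extremal partition adapts an exchange argument from graph theory (Lovász, 1966).

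**Lemma 2**—*For every $\lambda>0$ there is $\delta=\delta(k,\lambda)>0$ with the following property. If $u_1,\dots,u_m\in\prod_d[-R_d,R_d]$, where $R_d\ge1$ and $\prod_dR_d\le\delta m$, then some $T\subset\{1,\dots,m\}$ satisfies*

$$P\big(\{i:Z(u_i)>a\}=T\big)\le2e^{-\lambda m}\quad\text{for all }a\in\mathbb R.$$

*Proof.* We find a linear combination of the $Z_i=Z(u_i)$ with small variance and take $T$ from the signs of its coefficients. If two points coincide, any $T$ separating them works. We may thus assume that the points are distinct, so that the covariance matrix is nonsingular.

**Normalization.** Partition the indices into $r=600k$ blocks, possibly empty, so as to maximize the product of the covariance determinants of the blocks. Let $J$ be a smallest block, so $|J|\le m/r$. For $i\notin J$ put

$$\sigma_i^2=\mathrm{Var}(Z_i\mid Z_J),\qquad X_i=Z_i/\sigma_i.$$

Moving $i$ from its block $B$ to $J$ multiplies the product by $\sigma_i^2/\mathrm{Var}(Z_i\mid Z_{B\setminus i})$. By maximality, $\mathrm{Var}(X_i\mid X_{B\setminus i})\ge1$. Hence any collection of the $X_i$ from one block has joint density at most one.

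**A variance inequality.** For a complex vector $v=(v_i)_{i\notin J}$ put

$$Y_v=\sum_iv_iX_i,\qquad f_v(\omega)=\sum_iv_i\sigma_i^{-1}e^{\mathrm i\omega\cdot u_i}.$$

Then $E|Y_v|^2=\|f_v\|^2$, where the norm is that of $L_2(\gamma)$ and $\gamma$ is the normal law with density proportional to $e^{-|\omega|^2/4}$.

Let $\eta>0$, to be fixed at the end. Choose $L$ with $e^{-L^2/4}\le\eta$, and then $h$ with $h^2e^{kL^2/4}\le\eta$. Translation along the $d$th unit vector $e_d$ gives

$$\int_{\pm\omega_d>L}|f_v|^2d\gamma\le\eta\,\|f_v(\cdot\pm Le_d)\|^2.$$

Cut $[-L,L]^k$ into $\prod_d\lceil2LR_d/h\rceil$ boxes whose $d$th sides are at most $h/R_d$. Suppose that

(i) $f_v$ has Lebesgue integral zero on each box.

Poincaré's inequality then gives $\int|f_v|^2d\omega\le h^2\sum_d\int|\partial_df_v/R_d|^2d\omega$ on each box. The density of $\gamma$ varies by a factor of at most $e^{kL^2/4}$ on $[-L,L]^k$, so

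$$\int_{[-L,L]^k}|f_v|^2d\gamma\le\eta\sum_d\|\partial_df_v/R_d\|^2.$$

Each of the $3k$ functions $f_v(\cdot\pm Le_d)$ and $\partial_df_v/R_d$ has the form $f_{bv}$. Here $bv$ is a coordinatewise product, with $b_i=e^{\pm\mathrm iLu_{i,d}}$ or $b_i=\mathrm iu_{i,d}/R_d$, so $|b_i|\le1$. Adding the bounds gives

$$E|Y_v|^2\le\eta\sum_bE|Y_{bv}|^2.\tag{6}$$

**Choice of coefficients.** Consider the real vectors $v$ satisfying (i) and

(ii) $Y_{bv}$ is uncorrelated with $Z_J$ for each of the $3k$ multipliers $b$;

(iii) $\sum_iv_i/\sigma_i=0$.

Condition (ii) consists of $6k|J|\le m/100$ real linear equations. Conditions (i) and (iii) consist of at most $m/100$ more, provided $\delta$ is small in terms of $k$ and $\eta$. Let $\mathsf P$ be the orthogonal projection onto the solution space. Take $v=\mathsf P\zeta$, where $\zeta$ is a vector of independent uniform signs. Then $E_\zeta|v-\zeta|^2$ equals the codimension, which is at most $m/50$.

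The residuals $\tilde X_i=X_i-E(X_i\mid Z_J)$ have variance one, and (ii) gives $Y_{bv}=\sum_ib_iv_i\tilde X_i$. Therefore

$$E_\zeta E|Y_{bv}|^2=E|\mathsf P(b\tilde X)|^2\le m.$$

By (6) and two applications of Markov's inequality, some $\zeta$ satisfies both

$$\mathrm{Var}(Y_v)\le9k\eta m,\qquad|v-\zeta|^2\le3m/50.$$

For this $v$, at most $12m/50$ coordinates have $|v_i|<1/2$. So at least $m/2$ have $|v_i|\ge1/2$, and a set $I$ of $q\ge m/(2r)$ of these lies in one block.

**The labeling.** Let $T=\{i\notin J:v_i>0\}$. If $\{i:Z_i>a\}=T$, then $v_i(Z_i-a)\ge0$ for all $i\notin J$. By (iii),

$$Y_v=\sum_iv_i(X_i-a/\sigma_i)\ge\tfrac12\sum_{i\in I}|X_i-a/\sigma_i|.$$

Fix $0<\tau<1/(4e)$. Either $Y_v>\tau q$, or $X_I$ lies in a given $\ell_1$ ball of radius $2\tau q$. That ball has volume $(4\tau q)^q/q!\le(4e\tau)^q$. The normal tail bound and the density bound show that the labeling has probability at most

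$$\exp\Big(-\frac{\tau^2m}{72kr^2\eta}\Big)+(4e\tau)^{m/(2r)}.$$

Choose $\tau$, and then $\eta$, so that each term is at most $e^{-\lambda m}$. ∎

### A.3 Counting Response Vectors

A family of subsets of $\{1,\dots,n\}$ *shatters* a set if its intersections with that set include all of its subsets. Sauer's lemma says that a family shattering no set of size $m$ has at most $\sum_{i<m}\binom ni$ members (Sauer, 1972; Shelah, 1972).

**Lemma 3**—*Given $\lambda,\rho>0$, there are $\delta>0$ and $n_0$, depending only on $k,\lambda,\rho$, with the following property. For $n\ge n_0$ and any $x_1,\dots,x_n\in[-1,1]^k$, some $\mathcal S\subset[0,1]^n$ with $|\mathcal S|\le e^{3k\lambda n}$ satisfies*

$$\Pi\Big(\min_{s\in\mathcal S}\max_i|p(x_i)-s_i|>\rho\ \Big|\ \theta\Big)\le e^{-\lambda n}\quad\text{whenever }N(A)\le\delta n.$$

*Proof.* Put $\ell=\lceil1/\rho\rceil$ and $m=\lceil\kappa n\rceil$, where $\kappa>0$ is so small that $\sum_{i<m}\binom ni\le e^{\lambda n/(2\ell)}$. Let $\delta'$ be the constant of Lemma 2 for the exponent $(2\lambda+1)/\kappa$, and put $\delta=\min(1,\kappa\delta')$.

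For a nonnegative diagonal $A$ with $N(A)\le\delta n$, let $\mathcal F_A$ consist of the sets $T$ such that

$$P\big(\{i:Z(Ax_i)>a\}=T\big)>2e^{-(2\lambda+1)n}\quad\text{for some }a.$$

By Lemma 2 with $R_d=1+A_d$, this family shatters no set of size $m$. Hence $|\mathcal F_A|\le e^{\lambda n/(2\ell)}$. There are only $2^n$ sets in all, so for each $a$ the level set falls outside $\mathcal F_A$ with probability at most $2e^{-2\lambda n}$.

Round the entries of $A$ down to multiples of $e^{-2\lambda n}$. The resulting $\hat A$ takes at most $(ne^{2\lambda n})^k$ values. To see the effect of rounding, note that $V_\pm=\{Z(u)\pm Z(u')\}/2$ are independent, with $\mathrm{Var}(V_+)\ge1/2$ and $\mathrm{Var}(V_-)\le|u-u'|^2/2$. A level $a$ thus separates $Z(u)$ from $Z(u')$ with probability at most

$$P(|V_+-a|\le|V_-|)\le|u-u'|.$$

So rounding changes a given level set with probability at most $n\sqrt k\,e^{-2\lambda n}$.

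Let $\mathcal S$ consist of the vectors $\ell^{-1}\sum_{j=1}^{\ell-1}1_{T_j}$ with all $T_j$ in a single $\mathcal F_{\hat A}$. For large $n$,

$$|\mathcal S|\le(ne^{2\lambda n})^ke^{\lambda n/2}\le e^{3k\lambda n}.$$

The choice $T_j=\{i:p(x_i)>j/\ell\}$ approximates every $p(x_i)$ within $\rho$. Given $\theta$, this $T_j$ is the level set of $Z(Ax_i)$ at the fixed level $H_\xi^{-1}(j/\ell)/\sqrt\alpha$. For large $n$, all these sets therefore belong to $\mathcal F_{\hat A}$ except with probability at most $\ell(2+n\sqrt k)e^{-2\lambda n}\le e^{-\lambda n}$. ∎

### A.4 Completion of the Proof

By (3) and Lemma 1,

$$\Pi\{N(A)>\delta n\mid\mathcal D_n\}\to0\quad\text{almost surely, for every }\delta>0.\tag{7}$$

This is the only use of (3).

Apply Lemma 3 to the observed design with $\rho=\varepsilon/6$ and $\lambda=\rho^2/(3k)$. For $s\in\mathcal S$ put $g_i^s=\mathrm{sign}\{s_i-p_0(x_i)\}$. Since $|\mathcal S|\le e^{\rho^2n}$, Hoeffding's inequality and Borel–Cantelli show that, $P_0$-almost surely for all large $n$,

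$$\max_{s\in\mathcal S}\ \frac1n\sum_ig_i^s\{y_i-p_0(x_i)\}\le\rho.\tag{8}$$

Now let $s$ be the element of $\mathcal S$ nearest to $(p(x_i))_i$ in the maximum norm, with ties broken in a fixed order. By Lemma 3 and Hoeffding's inequality, the event that $N(A)\le\delta n$ and one of

$$\max_i|p(x_i)-s_i|\le\rho,\qquad\frac1n\sum_ig_i^s\{p(x_i)-y_i\}\le\rho\tag{9}$$

fails has exponentially small $\mathbb P$-probability. (To make $\mathcal S$ measurable in a random design, choose it among the finitely many subsets of $\{0,1/\ell,\dots,1\}^n$ of the allowed size, minimizing the prior probability that $N(A)\le\delta n$ and the first inequality fails.)

By (7) and Lemma 1, the posterior probability of (9) tends to one almost surely. When (8) and (9) hold,

$$\int|p-p_0|\,dQ_n\le2\rho+\frac1n\sum_ig_i^s\{p(x_i)-p_0(x_i)\}\le4\rho<\varepsilon.$$

This proves (2). For a random design, Hoeffding's inequality given $p$ shows that the event $\int|p-p_0|\,d(Q-Q_n)>\rho$ has $\mathbb P$-probability at most $e^{-2n\rho^2}$. Lemma 1 removes this event as well, and (1) follows because $5\rho<\varepsilon$. ∎

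## Appendix B. Proof of Theorem 2

We use a special case of Chen et al. (2015, Theorem 1(i)). If a centered Gaussian vector $X$ has unit variances and its covariance matrix has norm at most $r$, then for nonnegative measurable $f_i$,

$$E\prod_if_i(X_i)\le\prod_i\{Ef_i(X_i)^r\}^{1/r}.\tag{10}$$

**Lemma 4**—*Let $g$ be bounded and measurable on $[-1,1]^k$, and let $\tau>0$. There is $c>0$ such that, for every fixed $A$ and every measurable $F:\mathbb R\to[0,1]$, the variable*

$$S=\int g(x)\{F(Z(Ax))-EF(Z(0))\}\,dx$$

*satisfies $P(|S|>\tau)\le2e^{-cN(A)}$.*

*Proof.* Cut the $d$th side of $[-1,1]^k$ into $\lceil A_d\rceil$ equal parts. This gives $N'\ge2^{-k}N(A)$ congruent boxes. Choose a uniform point in one box and take its translates in all the boxes. Then $S$ is the average, over this choice, of the resulting Riemann sums.

After multiplication by $A$, the translates form a grid with spacings at least one. The covariance matrix of $Z$ on this grid has row sums at most $(\sum_{j\in\mathbb Z}e^{-j^2})^k\le2^k$. Apply Jensen's inequality, then (10), then Hoeffding's bound $Ee^{t(F-EF)}\le e^{t^2/8}$. For all real $t$ we get

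$$Ee^{tN'S}\le\exp\big(8^{k-1}\|g\|_\infty^2t^2N'\big).$$

Markov's inequality, optimized over $t$, gives the result. ∎

By Section A.4, it suffices to prove (7). Let $q$ be the density of $Q$.

**Nonconstant truth.** Suppose $p_0$ is not $Q$-almost everywhere constant. The same is then true on $D=\{q\le B\}$ for some finite $B$. Put $\phi=1_D\{p_0-E_Q(p_0\mid D)\}$. Then $\int\phi\,dQ=0$ and $\int\phi p_0\,dQ=3\tau$ for some $\tau>0$.

By Lemma 4 with $g=\phi q$, the event $\{N(A)>\delta n,\ \int\phi p\,dQ>\tau\}$ has exponentially small prior probability. By Hoeffding's inequality, the event

$$\Big\{N(A)>\delta n,\quad n^{-1}\sum_i\phi(x_i)y_i>2\tau\Big\}$$

therefore has exponentially small $\mathbb P$-probability. Under $P_0$ its second condition eventually holds, by the strong law. Lemma 1 gives (7).

**Constant truth.** Suppose $p_0=\pi_0$ holds $Q$-almost everywhere. Restrict $(\alpha,\xi)$ to a compact set of positive prior mass. Write $Z(u)=Z(0)e^{-|u|^2}+Z^\perp(u)$, where $Z^\perp$ is smooth, vanishes at zero, and is independent of $Z(0)$. Given $(\alpha,\xi)$, the following events are independent:

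- $|Z(0)-H_\xi^{-1}(\pi_0)/\sqrt\alpha|\le1/n$, which has probability at least $c/n$;
- $\max_dA_d\le1/n$, which has probability at least $n^{-C}$;
- $Z^\perp$ is $B$-Lipschitz on $[-1,1]^k$, which has probability at least $1/2$ for a large constant $B$.

On their intersection $|p-\pi_0|=O(1/n)$ uniformly on $[-1,1]^k$, so $\Lambda_n$ is bounded below. The denominator in (5) is thus at least a negative power of $n$. For $E_n=\{N(A)>\delta n\}$, the bound (4), Markov's inequality, and Borel–Cantelli show that the numerator is eventually at most $\exp(-cn^{2/k}/2)$. This proves (7). ∎

## Appendix C. Proof of Theorem 3

Setting all covariates after the third to zero reduces the problem to $k=3$.

**Construction.** We will choose integers $t_1\ge16$ and $t_{j+1}\ge t_j^{40}$. Put

$$K=[-1,-\tfrac12]^3,\qquad G_j=t_j^{-4}\{t_j^3+1,\dots,2t_j^3\}^3\subset(1/t_j,2/t_j]^3.$$

Let $Q$ spread mass $t_j^{-1/2}$ uniformly on each $G_j$. The remaining mass, which is at least $1/2$, is uniform on $K$.

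We choose the truth at random. Set $p_0=0.6$ on $K\cup\{0\}$. At the points of each $G_j$, let its values be independent and uniform on $[0.6,0.6+\Delta_j]$, where $\Delta_j=1/(10j)$. Every realization is continuous on the compact support of $Q$. By Tietze's theorem it extends to a continuous function from $\mathbb R^k$ to $[0.6,0.7]$.

Let $\bar P$ and $\bar E$ refer to the joint law of $p_0$ and the data. For every realization,

$$U_{0.005}\subset E^*=\Big\{p:8\int_K|p-0.6|\,dx<0.01\Big\}.$$

Fix $j$ and write $t=t_j$, $n=n_j=t^{10}$, and $M=|G_j|=t^9$. We show that

$$\bar E\,\Pi(E^*\mid\mathcal D_n)\to0\quad\text{as }t\to\infty,\tag{11}$$

uniformly over the other $t_l$ that satisfy the growth conditions. Below, $t$ is large in terms of $j$, and the positive constants $c,C$ depend only on the prior.

Call a covariate in $K$ *crowded* if another covariate lies within distance $t^{-4}$ of it. Let $\Omega$ be the event that

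- no covariate lies in any $G_l$ with $l>j$;
- every point of $G_j$ is observed at least $\sqrt t/2$ times;
- at most $M$ covariates are crowded.

The union, Chernoff, and Markov bounds give

$$\bar P(\Omega^c)\le2t^{-10}+Me^{-\sqrt t/8}+Cn^2t^{-12}/M\to0.$$

**Step 1: comparing marginal likelihoods.** Let $\bar m(y)$ and $m(y)$ be the probabilities of the response vector given the design, under $\bar P$ and $\mathbb P$ respectively. We claim that for some $\lambda>1$, depending on $j$ but not on $t$,

$$\bar m(y)\le e^{(\lambda-1)M}m(y)\quad\text{on }\Omega,\text{ for all }y.\tag{12}$$

Put $\bar p(\alpha,\xi)=EH_\xi(\sqrt\alpha Z(0))$. For each $\xi$ it tends to $1-e^{-1}>0.6$ as $\alpha\to0$, and to $1/2$ as $\alpha\to\infty$. So for a large constant $B$, the equation $\bar p=0.6$ has a root $\alpha\in[1/B,B]$ for a set of $\xi\in[-B,B]$ of positive prior mass. Differentiating the normal density shows that $\bar p$ is Lipschitz in $\alpha\in[1/B,B]$, uniformly in $\xi$. Hence the set

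$$\Theta=\{\theta:\ \alpha\in[1/B,B],\ |\xi|\le B,\ |\bar p-0.6|\le1/n,\ \min_dA_d\ge t^{17/4}\}$$

has prior mass at least $(c/n)\exp(-Ct^{17/2})\ge e^{-M}$.

Fix $\theta\in\Theta$ and a design in $\Omega$. Let $V$ list the values $Z(Az)$ at the points of $G_1\cup\dots\cup G_j$ and at the uncrowded covariates in $K$. There are at most $2M$ such grid points, and $V$ has at most $2n$ coordinates. Let $W$ list the values at the crowded covariates.

Each site of $V$ is at distance at least $t^{-4}$ from all other sites, so the corresponding correlations are at most $e^{-\sqrt t}$. This is smaller than every negative power of $n$. It follows that, uniformly on $|V|\le n$, the density of $V$ is at least half the standard normal density $\varphi$, and $\max_i|E(W_i\mid V)|\to0$.

There is a constant $a>0$ such that $H_\xi(\sqrt\alpha z)\in[1/4,3/4]$ for $|z|\le2a$ and $\theta\in\Theta$. Šidák's (1967) inequality states that $P(\max_i|X_i|\le a)\ge\prod_iP(|X_i|\le a)$ for any centered Gaussian vector $X$. Apply it to $W-E(W\mid V)$, whose variances are at most one. Given $V$ with $|V|\le n$, the expected likelihood of the crowded observations is then at least $c^M$. Writing $\mathcal L(V)\le1$ for the likelihood of the other observations, we obtain

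$$m(y\mid\theta)\ge\tfrac12c^M\int_{|v|\le n}\mathcal L(v)\varphi(v)\,dv.$$

Without the restriction $|v|\le n$, the integral factorizes over sites, as does $\bar m(y)$. We compare the factors.

- An uncrowded observation in $K$ contributes $\bar p$ or $1-\bar p$. This is at least $1-3/n$ times its factor in $\bar m$.
- A grid point contributes at least $c\Delta_j$ times its factor in $\bar m$, because $H_\xi(\sqrt\alpha Z(0))$ has density at least $c$ on $[0.6,0.7]$.
- The factors of $\bar m$ from crowded observations are at most one.

The unrestricted integral is therefore at least $c(c\Delta_j)^{2M}\bar m(y)$. The region $|v|>n$ contributes at most $2^ne^{-n^2/4}$, which is negligible in comparison because $\bar m(y)\ge0.3^n$. Integrating over $\Theta$ proves (12). Consequently, for every event $E$ involving the parameters and the data,

$$\bar E\,\Pi(E\cap\Omega\mid\mathcal D_n)\le e^{(\lambda-1)M}\,\mathbb P(E\cap\Omega).\tag{13}$$

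**Step 2: long length-scales cannot fit the grid.** Choose $\rho>0$ with $2e^{9\lambda}(6\rho/\Delta_j)^{1/2}\le1/2$. Apply Lemma 3 to the $M$ points of $(t/2)G_j$, with $A'=(2/t)A$ in place of $A$. We get a constant $\delta$ independent of $t$ and a set $\mathcal S$ of at most $e^{9\lambda M}$ vectors indexed by $G_j$. Whenever $N(A')\le\delta M$, the restriction of $p$ to $G_j$ is within $\rho$ of $\mathcal S$ except with conditional prior probability at most $e^{-\lambda M}$.

Let $\hat p_z$ be the observed proportion of ones at $z\in G_j$. Let $\Gamma$ be the event that some $s\in\mathcal S$ has $|\hat p_z-s_z|\le2\rho$ at $M/2$ or more points. Given a design in $\Omega$ and the response function generating the data, the $\hat p_z$ are independent. Each differs from its mean by more than $\rho$ with probability at most $2e^{-\rho^2\sqrt t}$.

Under $\bar P$, the event $\Gamma$ requires either such a deviation, or that $|p_0(z)-s_z|\le3\rho$ at $M/2$ or more points for some $s\in\mathcal S$. Thus

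$$\bar P(\Omega\cap\Gamma)\le2Me^{-\rho^2\sqrt t}+e^{9\lambda M}2^M(6\rho/\Delta_j)^{M/2}\to0.$$

Under $\mathbb P$, if $p$ is within $\rho$ of $\mathcal S$ and $\Gamma$ fails, there are more than $M/2$ such deviations. Thus

$$\mathbb P\{\Omega,\ \Gamma^c,\ N(A')\le\delta M\}\le e^{-\lambda M}+2^M(2e^{-\rho^2\sqrt t})^{M/2}\le2e^{-\lambda M}.\tag{14}$$

**Step 3: short length-scales cannot fit the cube.** If $N(A')>\delta M$, then some $A_d'\ge1$, and for that coordinate $1+A_d\ge(t/4)(1+A'_d)$. Hence $N(A)\ge\delta Mt/4$.

Let $F(z)=|H_\xi(\sqrt\alpha z)-0.6|$. Since $H_\xi\ge1-e^{-1}$ on $[0,\infty)$, for all $\alpha$ and $\xi$ we have

$$EF(Z(0))\ge\tfrac12(0.4-e^{-1})>0.016.$$

Lemma 4 with $g=8\cdot1_K$ and $\tau=0.006$ gives

$$\mathbb P\{E^*,\ N(A')>\delta M\}\le2e^{-c\delta Mt/4}\le e^{-\lambda M}.\tag{15}$$

**Conclusion.** Combining (13)–(15),

$$\bar E\,\Pi(E^*\mid\mathcal D_n)\le\bar P(\Omega^c)+\bar P(\Omega\cap\Gamma)+3e^{-M}\to0,$$

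which is (11). Choose the $t_j$ successively so that this expectation is at most $2^{-j}$ at stage $j$. Then $\sum_j\Pi(E^*\mid\mathcal D_{n_j})<\infty$ almost surely under $\bar P$. By Fubini's theorem, almost every realization of $p_0$ satisfies the first assertion of Theorem 3.

Fix such a $p_0$. By Hoeffding's inequality and Lemma 1, the posterior probability that $\int|p-p_0|\,d(Q-Q_n)>0.001$ tends to zero almost surely. Hence $\Pi(U_{0.004,n_j}\mid\mathcal D_{n_j})\to0$ almost surely. By Fubini's theorem again, almost every realized covariate sequence, regarded as a fixed design, satisfies the second assertion. ∎
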